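# A SHORT PROOF OF DAI'S *R*-LINEAR CONVERGENCE THEOREM FOR GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

Dai (2003) proved that a gradient method for a symmetric positive definite linear system terminates or converges *R*-linearly whenever its stepsizes have Property (A). His proof, like the shorter one of Li and Sun for the Barzilai–Borwein method, bounds the eigencomponents of the gradient one after another along the whole iteration. In this article, we prove the full theorem by examining a single step. In one fixed weighted maximum norm, the new gradient is smaller by a constant factor than the largest of the last $m$ gradients, where $m$ is the memory length in Property (A). No induction over the eigencomponents is needed. The proof gives the best convergence factor that the stepsize bound in Property (A) permits. For Rayleigh quotient stepsizes with bounded retards, the same idea gives an explicit estimate that does not depend on the dimension.

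*Keywords:* Linear system; Gradient method; Property (A); *R*-linear convergence; Weighted norm

*Mathematics Subject Classifications:* 65K05; 65F10; 90C52

## 1. INTRODUCTION

Let $A\in R^{n\times n}$ be symmetric positive definite (SPD) and let $b\in R^n$. To solve $Ax=b$, or equivalently to minimize $\frac12x^TAx-b^Tx$, a gradient method computes

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b,\qquad k\ge1. \tag{1.1}$$

The steepest descent (SD) method takes $\alpha_k=g_k^Tg_k/g_k^TAg_k$. The Barzilai–Borwein (BB) method [2] evaluates this quotient at $g_{k-1}$ instead, and the alternate step (AS) method [4] uses the two choices in turn. Once a delay is present, both the objective value and the two norm $\|g_k\|$ may increase, so the usual descent argument does not apply.

Raydan [14] proved convergence of the BB method by induction over the eigencomponents of $g_k$. Friedlander, Martínez, Molina and Raydan [8] extended his result to general retards, and Dai and Liao [6] showed that the BB method converges *R*-linearly. Dai [4, Theorem 4.1] then proved *R*-linear convergence for all stepsizes satisfying a condition that he called Property (A). This theorem has become a standard tool for analyzing new stepsizes [5,11,18]. Its proof estimates how long each component takes to fall below a threshold, bounds the later excursions above that threshold, and combines the estimates by induction over the components. The analysis in [7] follows the same plan.

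The simplest earlier argument known to us, and the closest to ours, is due to Li and Sun [12]. For the BB method, they bound the $i$th component by $F_i(1-1/\kappa)^k$, where $\kappa$ is the condition number of $A$. The constants $F_i$ are defined recursively. The proof is an induction on $i$, inside which a first violating index $k$ is shown not to exist. Li and Huang [13] obtained componentwise bounds of this type for many other stepsizes under a different hypothesis, Property B (we follow the account in [15]).

More recently, Yang and Yuan [15] found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ of the BB method by an ergodic argument. They also gave two further proofs of its *R*-linear convergence. One combines a Lyapunov function for the two extreme components with compactness and an induction over subsets of the spectrum [16]. The other deduces the rate from pointwise convergence by compactness [17]. These results concern the BB rules and their weighted variants.

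In this article, we prove Dai's theorem under its original hypotheses by means of one inequality for one step of (1.1). We retain the basic observation of [4,6,12,14]: a component contracts unless it was recently small relative to the components before it. We then weight the $i$th component by $T^{-i}$, with $T$ large, so that the second alternative also becomes a contraction. This removes the induction over components, together with the analysis of their histories. Such weights are the classical means of making the off-diagonal part of a triangular matrix small [10, Lemma 5.6.10], and weighted maximum norms are standard for iterations with delays [3]. We are not aware of an earlier proof of this theorem that uses them.

Section 2 states Property (A), and Section 3 proves the theorem. Section 4 treats the stepsizes with retards, which include those of the AS method. The last section compares the proof with the earlier ones. None of our proofs relies on a cited result.

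## 2. GRADIENT METHODS WITH PROPERTY (A)

After an orthogonal change of variables and a scaling, we may assume as in [4] that

$$A=\mathrm{diag}(\lambda_1,\ldots,\lambda_n),\qquad 1=\lambda_1\le\cdots\le\lambda_n. \tag{2.1}$$

The components of the gradient then satisfy

$$g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)\,g_k^{(i)}. \tag{2.2}$$

The method stops if $g_k=0$, and all statements below refer to the steps actually taken. For a positive integer $m$, write

$$J_k=\{\max(1,k-m+1),\ldots,k\},\qquad G(k,l)=\sum_{i=1}^l\big(g_k^{(i)}\big)^2 .$$

**PROPERTY (A)** (Dai [4]) *There are a positive integer $m$ and constants $M_1\ge1$ and $M_2>0$ such that, for every $k$,*

(i) *$1\le\alpha_k^{-1}\le M_1$;*

(ii) *whenever $1\le l\le n-1$ and $\epsilon>0$ satisfy*

$$G(j,l)\le\epsilon\quad\text{and}\quad\big(g_j^{(l+1)}\big)^2\ge M_2\epsilon\qquad\text{for all } j\in J_k,$$

*we have $\alpha_k^{-1}\ge\frac23\lambda_{l+1}$.*

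## 3. CONVERGENCE ANALYSES: GENERAL CASE

Define two constants and a norm by

$$\theta=\max\Big\{\frac12,\,1-\frac1{M_1}\Big\},\qquad T=1+(2\lambda_n)^m\sqrt{nM_2},\qquad \|v\|_*=\max_{1\le i\le n}T^{-i}|v^{(i)}|.$$

**THEOREM 3.1** *Let $A$ be as in (2.1), and let the stepsizes in (1.1) have Property (A). Put $W_k=\max_{j\in J_k}\|g_j\|_*$. Then every step satisfies*

$$\|g_{k+1}\|_*\le\max\{\theta\|g_k\|_*,\ \theta^mW_k\}, \tag{3.1}$$

*and consequently*

$$\|g_k\|_*\le\theta^{k-1}\|g_1\|_*. \tag{3.2}$$

*In particular, the method either reaches a zero gradient in finitely many steps, or $\|g_k\|$ tends to zero R-linearly.*

*Proof* By (i), every product $\alpha_k\lambda_i$ lies in $[1/M_1,\lambda_n]$. Fix $k$ and $i$.

If $\alpha_k\lambda_i\le3/2$, then $|1-\alpha_k\lambda_i|\le\theta$, and so $T^{-i}|g_{k+1}^{(i)}|\le\theta\|g_k\|_*$.

If $\alpha_k\lambda_i>3/2$, then $i\ge2$ because $\alpha_k\lambda_1\le1$, and the conclusion of (ii) fails for $l=i-1$. By the definition of $W_k$,

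$$G(j,i-1)\le\epsilon:=nT^{2(i-1)}W_k^2\qquad\text{for all } j\in J_k,$$

where $\epsilon>0$ since $g_k\neq0$. Hence (ii) gives $(g_j^{(i)})^2<M_2\epsilon$ for some $j\in J_k$. At most $m$ steps lead from $g_j$ to $g_{k+1}$, and each factor in (2.2) has modulus at most $\lambda_n$. Therefore

$$T^{-i}|g_{k+1}^{(i)}|\le T^{-i}\lambda_n^m\sqrt{M_2\epsilon}=\frac{\lambda_n^m\sqrt{nM_2}}{T}\,W_k\le\theta^mW_k .$$

This proves (3.1).

If (3.2) holds up to index $k$, then $W_k\le\theta^{k-m}\|g_1\|_*$, so (3.1) gives (3.2) at index $k+1$. In the two norm, (3.2) yields $\|g_k\|\le\sqrt n\,T^{n-1}\theta^{k-1}\|g_1\|$. ■

The proof of [4, Theorem 4.1] is now complete. We add two remarks on the strength of the estimate.

First, for no value of $M_1$ can $\theta$ be replaced by a smaller factor depending only on $M_1$. Take $A=\mathrm{diag}(1,3/2)$, for which (i) already implies the conclusion of (ii). The choice $\alpha_k\equiv1/M_1$, $g_1=(1,0)^T$ gives $\|g_k\|=(1-1/M_1)^{k-1}$. The choice $\alpha_k\equiv1$, $g_1=(0,1)^T$ gives $\|g_k\|=(1/2)^{k-1}$.

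Second, the estimate can be restarted at any index $r$:

$$\|g_{r+s}\|_*\le(2\lambda_n)^{m-1}\theta^s\|g_r\|_*,\qquad s\ge0. \tag{3.3}$$

For $s<m$ this follows from $\|g_{k+1}\|_*\le\lambda_n\|g_k\|_*$ and $\theta\ge1/2$. Inequality (3.1) then extends it to all $s$ as before. Thus $\|g_{r+M}\|\le\frac12\|g_r\|$ for some $M$ independent of $r$, which is the uniform estimate (4.21) obtained inside Dai's proof. Moreover, (3.3) uses Property (A) only for $k\ge r$. Hence finitely many arbitrary initial stepsizes do not affect *R*-linear convergence.

## 4. CONVERGENCE ANALYSES: STEPSIZES WITH RETARDS

The principal application of the theorem in [4] is to the family of [8],

$$\alpha_k=\frac{g_{\nu(k)}^TA^{\rho(k)}g_{\nu(k)}}{g_{\nu(k)}^TA^{\rho(k)+1}g_{\nu(k)}},\qquad \nu(k)\in J_k,\quad\rho(k)\ge0. \tag{4.1}$$

With $\rho(k)=0$, the choices $\nu(k)=k$ and $\nu(k)=\max(1,k-1)$ give the SD and BB methods. Taking $\nu(k)$ to be the largest odd integer not exceeding $k$ gives the AS method. The next result contains [4, Corollary 4.2], in which $\rho(k)$ is restricted to a finite set.

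**COROLLARY 4.1** *Let $A$ be as in (2.1). The stepsizes (4.1) have Property (A) with $M_1=\lambda_n$ and $M_2=3$. Hence the method (1.1), (4.1) terminates or converges R-linearly with factor $\theta=\max\{1/2,\,1-1/\lambda_n\}$.*

*Proof* The number $\alpha_k^{-1}$ is a weighted mean of the eigenvalues, so (i) holds. Put $u_i=g_{\nu(k)}^{(i)}$ and $t_i=\alpha_k\lambda_i$. Then (4.1) says that

$$\sum_{i=1}^n t_i^{\rho(k)}(t_i-1)\,u_i^2=0.$$

The coefficient of $u_i^2$ is at least $1/2$ if $t_i>3/2$, nonnegative if $t_i\ge1$, and at least $-1$ if $t_i<1$. Hence

$$\sum_{t_i>3/2}u_i^2\le2\sum_{t_i<1}u_i^2. \tag{4.2}$$

If the conclusion of (ii) fails, then $t_{l+1}>3/2$, and (4.2) gives $u_{l+1}^2\le2G(\nu(k),l)$. The hypothesis of (ii), with $M_2=3$, then fails at $j=\nu(k)$. So (ii) holds, and Theorem 3.1 applies. ■

For these stepsizes we may also weight each component by a power of its eigenvalue. The same two cases then give a bound in which $n$ does not appear.

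**THEOREM 4.2** *Let $A$ be as in (2.1). Put $\kappa=\lambda_n$ and $\theta=\max\{1/2,\,1-1/\kappa\}$, and define $p$ by $(3/2)^p=(2\kappa)^{2m+1}$. Then the method (1.1), (4.1) satisfies*

$$\|g_k\|^2\le\kappa^p\,\theta^{k-1}\|g_1\|^2. \tag{4.3}$$

*Proof* Let $V_k=g_k^TA^{-p}g_k$, and keep the notation $u_i$, $t_i$. We have $\lambda_i^{-1}<2\alpha_k/3$ when $t_i>3/2$, and $\alpha_k<\lambda_i^{-1}$ when $t_i<1$. So (4.2) gives

$$\sum_{t_i>3/2}\lambda_i^{-p}u_i^2\le2\Big(\frac{2\alpha_k}{3}\Big)^p\sum_{t_i<1}u_i^2\le2\Big(\frac23\Big)^pV_{\nu(k)}.$$

The components with $t_i\le3/2$ contract by $\theta$ at step $k$. The others grow by a factor of at most $\kappa^m$ from $g_{\nu(k)}$ to $g_{k+1}$. Therefore

$$V_{k+1}\le\theta^2V_k+2\Big(\frac23\Big)^p\kappa^{2m}V_{\nu(k)}=\theta^2V_k+\frac{V_{\nu(k)}}{4^m\kappa}\le\theta^2V_k+(1-\theta)\theta^mV_{\nu(k)},$$

where we used $1-\theta\ge1/(2\kappa)$ and $\theta\ge1/2$. Since $\nu(k)-1\ge k-m$, induction on $k$ gives $V_k\le\theta^{k-1}V_1$. Now (4.3) follows from $\kappa^{-p}\|g_k\|^2\le V_k\le\|g_k\|^2$. ■

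Thus, in every dimension, $O\big(\kappa\,[\,m\log^2(2\kappa)+\log(1/\tau)\,]\big)$ steps of (1.1), (4.1) give $\|g_k\|\le\tau\|g_1\|$ for $0<\tau<1$. For the BB method, *R*-linear convergence is already known in Hilbert space [1,15], and the asymptotic factor in [15] is better than ours. The bound (4.3) is explicit and covers all bounded retards.

## 5. CONCLUSIONS AND DISCUSSION

We have derived Dai's *R*-linear convergence theorem for SPD linear systems from the one-step inequality (3.1). Table I compares this proof with the original one and with that of Li and Sun.

TABLE I Structure of three proofs

| | Dai [4] | Li and Sun [12] | Theorem 3.1 |
|---|---|---|---|
| Stepsizes covered | Property (A) | BB | Property (A) |
| Induction over components | Yes | Yes | No |
| Argument for each component | Waiting time and excursions | First violating index | One step |
| Constants built component by component | $\epsilon_l,\ \Delta_l,\ m_l$ | $F_i$ | None |

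The saving comes from the choice of the threshold $\epsilon$. In [4] and [12], the threshold for the $i$th component is a decay bound already proved for the first $i-1$ components. The components must therefore be treated in order, each for all time. Our threshold is read off from the last $m$ gradients, whatever their size, so no prior decay is needed. The only induction left is the one line that solves the scalar inequality (3.1).

The proof also describes the nonmonotone behavior of these methods. Inequality (3.1) implies

$$\|g_{k+1}\|_*\le\theta\max_{j\in J_k}\|g_j\|_*.$$

This has the form of the condition that Grippo, Lampariello and Lucidi [9] impose on function values through a line search. Under Property (A), it holds automatically in a norm that does not depend on the starting point.

The maximum over past iterates cannot in general be removed by choosing another norm. Apply the AS method with $A=\mathrm{diag}(1,\lambda)$, $\lambda>2$, and $g_1=(1,t)^T$. Then $\alpha_1=\alpha_2=1+O(t^2)$ as $t\to0$, so

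$$g_2/t\to(0,\,1-\lambda)^T,\qquad g_3/t\to\big(0,\,(1-\lambda)^2\big)^T.$$

In any fixed norm, the ratio of the norm of $g_3$ to that of $g_2$ therefore tends to $\lambda-1>1$.

Our estimates are worst-case bounds for a class that contains the SD method. They do not explain the practical advantage of delayed stepsizes, and they do not address the separate two-dimensional superlinear result in [4].
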